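\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\homega}{\widehat{\omega}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{From identifiability to rapid mixing:\\ Order-based MCMC for multiple heterogeneous DAGs}
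\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several directed acyclic graph (DAG) models share a causal ordering, differences between their graphs can identify that ordering up to two permutations. We prove that these differences also make order-based Markov chain Monte Carlo mix rapidly. Take any number of independent random DAGs on $p$ nodes, with any edge probability bounded away from one. With high probability, if they identify the ordering, then the sparsest-permutation posterior concentrates on the two permutations and the random-to-random sampler has relaxation time $p^{2+o(1)}$. When only a partial order is identifiable, we prove polynomial mixing under a graphical condition that can be met by $O(\log p)$ sparse sources. Both results transfer to the Gaussian posterior of Chang and Taskin. For sparse random graphs that are subcritical or have weak edges, we prove rapid mixing above the identifiability threshold with polylogarithmically many observations per source, assuming neither faithfulness nor a permutation beta-min condition.
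\end{abstract}

\section{Introduction}\label{sec:intro}

We study the cost of sampling a causal ordering that is shared by $K$ directed acyclic graph (DAG) models on the same $p$ variables. Each data source has its own graph, and the graphs are linked only through the ordering. \citet{CT} showed that this heterogeneity is informative. Each source rules out some orderings, and together the sources can rule out all but two. For random DAGs with a fixed edge probability, $O(\log p)$ sources are enough.

To use this information one has to find the two orderings among $p!$ candidates. The usual tool is Markov chain Monte Carlo (MCMC) over orderings \citep{FK,ABU}. Chang and Taskin use the random-to-random (R2R) proposal, which removes one node and reinserts it elsewhere, and they report that mixing improves as sources are added. Their theory gives a monotone path for the score of a single source. It leaves open the corresponding question for the joint score, and it does not bound the mixing time. It also compares orderings one pair at a time, which does not determine where the posterior mass lies.

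We show that, for random DAGs, the number of sources that makes the ordering identifiable already makes it easy to sample. With high probability, identifiability implies both posterior concentration and a relaxation time of $p^{2+o(1)}$ (Theorem~\ref{thm:random}). This holds for sparse and dense graphs and for every $K$, so there is no computational gap above the identifiability threshold. The implication depends on heterogeneity: identical graphs can identify the ordering and still leave the sampler an exponentially long search (Example~\ref{ex:path}). We also treat sources that share only a partial order, where the posterior may spread over exponentially many orderings (Theorem~\ref{thm:poset}).

Polynomial mixing bounds are known for variable selection \citep{YWJ} and for a sampler on Markov equivalence classes \citep{ZC}. For order MCMC under equal error variances, \citet{CCZ} exclude exponentially long stays at a single local mode under conditions on the weights, and they leave rapid mixing open. \citet{CK} exclude strict local optima of a related score under the R2R neighborhood. We know of no published polynomial mixing bound for order MCMC with a score-equivalent posterior. The obstacle is that such a posterior has very large flat regions, so the absence of strict local optima says little about mixing.

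Our proofs use a move that carries a sink past all of its ancestors. It adds no edge to the minimal independence map of any source, and a simple local pattern in just one source forces it to delete an edge. Heterogeneity supplies these patterns. Removing sinks one at a time is a classical device \citep{DT,Ch02}. Greedy searches over orderings, however, have been justified through covered edge reversals or a final search over equivalence classes \citep{SWU,BOSS}. Those arguments use nested models of one source, and our path need not be nested. To pass from paths to spectral gaps we adapt the method of \citet{YWJ}, \citet{ZC} and \citet{CZ}.

Finally, we analyze the Gaussian posterior at finite sample sizes. The theory of \citet{CT} assumes that every nonzero regression coefficient is detectable under every ordering. This permutation beta-min condition is restrictive, as \citet{CCZ} point out in their discussion of mixing. For two classes of sparse random models we dispense with it (Theorem~\ref{thm:sparse}). An individual source may then favor the wrong move, but the other sources outweigh it.

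\section{Rapid mixing under heterogeneous data sources}\label{sec:main}

\subsection{Preliminary}\label{sec:prelim}

All DAGs have node set $[p]=\{1,\dots,p\}$. We write $|G|$ for the number of edges of $G$, $\Pa_j(G)$ for the parents of $j$, and $G[s]$ for the subgraph induced by $[s]$. No node is its own ancestor or descendant. An edge $i\to j$ is covered if $\Pa_j(G)=\Pa_i(G)\cup\{i\}$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures \citep{VP}, and also exactly when they are connected by covered edge reversals \citep{Ch95}.

An ordering $\sigma\in\bbS^p$ places node $\sigma(i)$ at position $i$, and $P_j^\sigma$ is the set of nodes before $j$. Define the DAG $G_\sigma$ by
\[
i\to j\in G_\sigma \iff i\in P_j^\sigma \text{ and $i,j$ are d-connected in $G$ given } P_j^\sigma\setminus\{i\}.
\]
This is the unique minimal independence map (I-map) of $G$ consistent with $\sigma$. In particular, every d-separation in $G_\sigma$ holds in $G$ \citep{Pearl}. Its skeleton contains that of $G$. Moreover, $|G_\sigma|=|G|$ exactly when $\sigma$ is consistent with a DAG Markov equivalent to $G$, and $G_\sigma$ is then that DAG \citep{RU}.

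Let $G^{(1)},\dots,G^{(K)}$ share an ordering, which we label $\sigma^*=(1,\dots,p)$. Put
\[
D(\sigma)=\sum_{k=1}^K\bigl(|G^{(k)}_\sigma|-|G^{(k)}|\bigr),\qquad \cZ=\{\sigma:D(\sigma)=0\}.
\]
The set $\cZ$ is the set of maximizers of the joint scores of \citet{CT}. It contains $\sigma^*$, and it contains $\sigma^\dagger=(2,1,3,\dots,p)$ because an edge $1\to2$ is always covered. We call the ordering \emph{identified} if $\cZ=\{\sigma^*,\sigma^\dagger\}$.

Reinserting one node of $\sigma$ produces $(p-1)^2$ other orderings. For a positive distribution $\pi$ on $\bbS^p$, the lazy R2R chain moves from $\sigma$ to each such $\tau$ with probability
\[
\frac{1}{2(p-1)^2}\min\Bigl\{1,\frac{\pi(\tau)}{\pi(\sigma)}\Bigr\}.
\]
Its relaxation time $\trel$ is the inverse spectral gap. Its mixing time $\tmix$ is the time needed to come within total variation distance $1/4$ of $\pi$ from the worst initial state. With $\pi_{\min}=\min_\sigma\pi(\sigma)$, we have \citep[Chapter~12]{LP}
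\begin{equation}\label{eq:mix}
\tmix\le\lceil\trel\log(4/\pi_{\min})\rceil .
\end{equation}

\subsection{A monotone path for the joint score}\label{sec:path}

\begin{definition}[Sink move]\label{def:sink}
Let $s$ precede $v$ in $\sigma$, let $\tau$ be obtained by reinserting $s$ directly after $v$, and put $A=P_v^\sigma\cup\{v\}$. This is a \emph{sink move} for $G$ if $A$ contains every ancestor of $s$ and no descendant of $s$. A sink move is \emph{witnessed} in $G$ if one of the following holds.
\begin{itemize}
\item[(W1)] There are $u,w\in A\setminus\{s\}$ such that $u\to s$, the node $w$ is adjacent to $u$ but not to $s$, and $u$ follows both $s$ and $w$ in $\sigma$.
\item[(W2)] There is a v-structure $v\to s\leftarrow w$, and $v\to s$ is the only directed path from $v$ to $s$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sink}
Let $\sigma\mapsto\tau$ be a sink move for $G$.
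\begin{itemize}
\item[(1)] The skeleton of $G_\tau$ is contained in that of $G_\sigma$.
\item[(2)] If the move is witnessed in $G$, then $|G_\tau|<|G_\sigma|$.
\item[(3)] If $|G_\tau|=|G_\sigma|$, then $G_\tau$ and $G_\sigma$ are Markov equivalent.
\end{itemize}
\end{lemma}
\begin{proof}
Deferred to Section~\ref{pf:sink}.
\end{proof}

For $\sigma\notin\{\sigma^*,\sigma^\dagger\}$, let $s\ge3$ be the largest index with $\sigma(s)\ne s$. The \emph{sorting step} moves node $s$ to position $s$. Here $A=[s]$, so this is a sink move for all $K$ graphs at once. Iterating it gives a monotone path for the joint score.

\begin{corollary}\label{cor:path}
From any ordering, at most $p-2$ R2R moves lead to $\{\sigma^*,\sigma^\dagger\}$ without increasing $|G_\sigma^{(k)}|$ for any $k$ at any step.
\end{corollary}

This path differs from a sequence of covered edge reversals and deletions. For the DAG $1\to3\leftarrow2\to4$, the sorting step from $\sigma=(1,4,3,2)$ to $\tau=(1,3,2,4)$ lowers the number of edges from five to four. Yet nodes $1$ and $4$ are marginally d-separated in $G_\sigma$ and not in $G_\tau$.

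\subsection{From monotone paths to rapid mixing}\label{sec:mixing}

We use only the following property of the target distribution.

\begin{definition}[Regular target]\label{def:regular}
A positive distribution $\pi$ on $\bbS^p$ is \emph{regular} if it is constant on $\cZ$ and the following holds whenever $\sigma\mapsto\tau$ is a sink move for all $K$ graphs: $\pi(\tau)\ge\pi(\sigma)$, and $\pi(\tau)\ge p^3\pi(\sigma)$ if the move is witnessed in at least one graph.
\end{definition}

By Lemma~\ref{lem:sink}, the sparsest-permutation posterior
\[
\pi_\lambda(\sigma)\propto\exp\Bigl(-\lambda\sum_{k=1}^K|G_\sigma^{(k)}|\Bigr)
\]
is regular for every $\lambda\ge3\log p$. Section~\ref{sec:gauss} treats the posterior computed from data. Regularity and identifiability alone do not make the sampler useful.

\begin{example}[Identical sources]\label{ex:path}
Let every $G^{(k)}$ consist of $1\to3\leftarrow2$ and $3\to4\to\dots\to p$. This DAG is alone in its equivalence class, so the ordering is identified and $D\ge K$ outside $\cZ$. Let $\mathcal R$ consist of the $2^{p-3}$ orderings that first list $\{3,\dots,p\}$ so that each prefix is an interval, and then list $1,2$. Each has exactly one extra edge per source, so $D=K$ on $\mathcal R$.

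Start the chain for $\pi_\lambda$ uniformly on $\mathcal R$. By stationarity, at any time it is at a given $\tau\notin\cZ$ with probability at most $\pi_\lambda(\tau)/\pi_\lambda(\mathcal R)\le2^{3-p}$. Since $\cZ$ has at most $2p^2$ neighbors, the chain reaches $\cZ$ within $T$ steps with probability at most $Tp^22^{4-p}$. Thus, for every $K$ and $\lambda>0$, either $\pi_\lambda(\cZ)<1/2$ or $\tmix\ge2^{p-6}/p^2$. The cause is the known preference of order-based methods for graphs with many orderings \citep{FK,KM}.
\end{example}

Our main result says that this failure disappears in the \emph{ordered random DAG model} used by \citet{CT}. In that model each source contains each edge $i\to j$, $i<j$, independently with probability $q$.

\begin{theorem}\label{thm:random}
Fix $\bar q<1$. In the ordered random DAG model, let $q=q(p)\le\bar q$ and $K=K(p)\ge1$ be arbitrary. Each statement below holds with probability tending to one as $p\to\infty$.
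\begin{itemize}
\item[(1)] If the ordering is identified, then every regular $\pi$ satisfies
\[
\pi(\{\sigma^*,\sigma^\dagger\})\ge1-p^{-1+o(1)},\qquad \trel=p^{2+o(1)}.
\]
\item[(2)] If $Kq^2\to\infty$ and $Kq\ge24\log p$, then the ordering is identified and $\trel\le20p^2$ for every regular $\pi$.
\item[(3)] If $Kq^2\to0$ or $p(1-q)^K\to\infty$, then the ordering is not identified.
\end{itemize}
\end{theorem}
\begin{proof}
Deferred to Section~\ref{pf:random}.
\end{proof}

For $\pi_\lambda$ with $\lambda\ge3\log p$, part (1) and \eqref{eq:mix} give $\tmix\le K\lambda p^{4+o(1)}$. Parts (2) and (3) place the threshold at $K\asymp q^{-2}+q^{-1}\log p$. This is logarithmic for fixed $q$ and of order $p^2$ for sparse graphs.

Far fewer sparse sources suffice when their edges come from a common hierarchy. Write $v\prec s$ if $v$ is an ancestor of $s$ in the union of the $K$ graphs. Call the pair $v\prec s$ \emph{free} if $v$ is the only node below $s$. Call it \emph{witnessed} if some source contains $v\to s$ and either satisfies (W2) or has a node $w\prec s$ adjacent to $v$ but not to $s$.

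\begin{theorem}\label{thm:poset}
Suppose that no two free pairs share a node and that every other pair $v\prec s$ is witnessed. Then $\cZ$ is the set of orderings that respect all non-free pairs, and every regular $\pi$ satisfies
\[
\pi(\cZ)\ge1-p^{-1},\qquad \trel=O(p^4\log p).
\]
If $\cZ=\{\sigma^*,\sigma^\dagger\}$, then $\trel\le20p^2$.
\end{theorem}

\begin{corollary}\label{cor:poset}
Fix a partial order whose free pairs are disjoint. Let each source contain each edge $v\to s$ with $v\prec s$ independently, with a probability in $[\epsilon,1-\epsilon]$ that may depend on the pair and the source, and no other edges. If $K\ge3\epsilon^{-3}\log p$, then the hypothesis of Theorem~\ref{thm:poset} holds with probability at least $1-p^{-1}$.
\end{corollary}
\begin{proof}
Both results are proved in Section~\ref{pf:poset}.
\end{proof}

The corollary allows an arbitrary common backbone. Take the graphs of Example~\ref{ex:path} with $K=\lceil3\epsilon^{-3}\log p\rceil$, and in each source switch the presence of each edge $i\to j$, $i<j$, independently with probability $\epsilon\le1/2$. With high probability, every regular target then concentrates on the two orderings and has $\trel\le20p^2$.

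\section{Rapid mixing for Gaussian DAG models}\label{sec:gauss}

\subsection{Model specification}\label{sec:model}

Each source provides $n$ independent observations from
\[
\mathsf X_j=\sum_{i\in\Pa_j(G)}B_{ij}\mathsf X_i+\mathsf e_j,\qquad \mathsf e_j\sim N(0,\omega_j)\text{ independently},
\]
where $G$, $B$ and $\omega$ depend on the source. We omit the index $k$ when discussing one source. Let $\homega_j(S)$ be the mean squared residual from regressing variable $j$ on the variables in $S$. Up to an additive constant, the score of \citet{CT} is $\phi(G)=\sum_j\phi_j(\Pa_j(G))$ with
\[
\phi_j(S)=-\lambda|S|-\nu\log\homega_j(S).
\]
In terms of their hyperparameters, $\lambda=c_0\log p+\frac12\log(1+\alpha/\gamma)$ and $\nu=(\alpha n+\kappa)/2$. We assume $n/4\le\nu\le n$, which includes their default choice. Let $\widehat G_\sigma$ maximize $\phi$ among the DAGs consistent with $\sigma$ that have in-degree at most $d$. The posterior is
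\begin{equation}\label{eq:post}
\pi(\sigma)\propto\exp\Bigl(\sum_{k=1}^K\phi^{(k)}\bigl(\widehat G^{(k)}_\sigma\bigr)\Bigr).
\end{equation}

Write $\rho_{ij|S}$ and $\hrho_{ij|S}$ for population and sample partial correlations, and put $h(\rho)=-\log(1-\rho^2)$. Then
\begin{equation}\label{eq:add}
\phi_j(S\cup\{i\})-\phi_j(S)=\nu h(\hrho_{ij|S})-\lambda .
\end{equation}
The right side is symmetric in $i$ and $j$. Hence $\phi$ is invariant under covered edge reversals, so it is constant on equivalence classes. The same symmetry gives $\pi(\sigma^*)=\pi(\sigma^\dagger)$. Rescaling a variable does not change $\pi$, so we normalize $\omega_j=1$. Conditions on $B_{ij}$ below refer to this normalization.

\subsection{High-dimensional results}\label{sec:highdim}

We first transfer Theorems~\ref{thm:random} and~\ref{thm:poset} to \eqref{eq:post} when the minimal I-maps can be recovered.

\begin{proposition}\label{prop:regular}
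Suppose that every $G_\sigma^{(k)}$ has in-degree at most $d$, that $n\ge4d+2$, and that $\lambda\ge128d^2\log(2Kp^{2d+3})$.
\begin{itemize}
\item[(1)] Outside an event of probability at most $p^{-1}$, if $\widehat G^{(k)}_\sigma=G^{(k)}_\sigma$ for all $k$ and $\sigma$, then $\pi$ is regular and $\log(1/\pi_{\min})\le p\log p+K\lambda p^2$.
\item[(2)] If the distributions are faithful, $d=p-1$, and $n\to\infty$ with the distributions and $\lambda$ fixed, then these two conclusions hold with probability at least $1-p^{-1}-o(1)$.
\end{itemize}
\end{proposition}
\begin{proof}
Deferred to Section~\ref{pf:regular}.
\end{proof}

The premise in (1) is what Proposition~1 of \citet{CT} provides under their assumptions, which include faithfulness and the permutation beta-min condition. The next theorem uses neither assumption. Fix $a>0$ and $t\ge6$, and draw the graphs from the ordered random DAG model with $q=a/p$. The edge weights may then be chosen adversarially, subject to one of two conditions.
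\begin{itemize}
\item[(S1)] \emph{Subcritical graphs.} We have $a<1$, and $b_0\le|B_{ij}|\le b_1$ on edges for fixed $b_0,b_1>0$. Also $d=\lceil C_1\log p\rceil$, $\lambda\ge C_2\log p$ and $n\ge C_3\lambda$.
\item[(S2)] \emph{Weak edges.} The constant $a$ is arbitrary, and $\beta/2\le|B_{ij}|\le\beta$ on edges, where $(\log p)^{-t}\le\beta\le(\log p)^{-6}$. Also $d=\lceil\log p\rceil$, $n\ge\beta^{-9}$ and $\lambda\asymp n\beta^3$.
\end{itemize}

\begin{theorem}\label{thm:sparse}
There are constants $C_1,C_2,C_3$, depending only on $a,t,b_0,b_1$, for which the following holds. Assume (S1) or (S2), and let $K/p^2\to\infty$ with $K\le p^t$. With probability tending to one, the posterior \eqref{eq:post} satisfies
\[
\pi(\{\sigma^*,\sigma^\dagger\})\ge1-p^{-1},\qquad \trel\le20p^2,\qquad \tmix\le K\lambda p^3(\log p)^{O(1)}.
\]
\end{theorem}
\begin{proof}
Deferred to Section~\ref{pf:sparse}.
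\end{proof}

The condition $K/p^2\to\infty$ is necessary for the ordering to be identified with probability tending to one. Indeed, with probability at least $(1-3q^2)^K$, no source has two edges within $\{1,2,3\}$.

Condition (S1) allows $n=O(\log p)$, and (S2) allows polylogarithmic $n$. Under (S2), the proof shows that $\widehat G_\sigma$ always has the true skeleton, so it differs from $G_\sigma$ whenever $G_\sigma$ has an extra edge. It also shows that forward--backward selection computes $\widehat G_\sigma$, so the whole algorithm of \citet{CT} runs in time polynomial in $n$ and $p$. Weak-edge conditions play a similar role for undirected Gaussian models \citep{ATHW}.

\begin{remark}[Scope]
Except under (S2), our bounds count iterations and not the cost of computing $\widehat G_\sigma$. We do not bound the mixing time of the ordered random DAG model below the identifiability threshold, which is where the sparse simulations of \citet{CT} with $K\le20$ lie. Theorem~\ref{thm:sparse} also leaves open the case of $a\ge1$ with weights of constant size.
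\end{remark}

\newpage
\appendix
\renewcommand{\thesubsection}{\thesection\arabic{subsection}}
\renewcommand{\thelemma}{A\arabic{lemma}}\setcounter{lemma}{0}
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}
\begin{center}\LARGE Supplementary material\end{center}

\section{Proofs}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:gap}
Let $\cL$ be the set of linear extensions of a partial order, and let $\pi$ be constant on $\cL$. For $\sigma\notin\cL$, let $g(\sigma)$ be obtained by moving one node to a later position, with $\pi(g(\sigma))\ge\pi(\sigma)$. Suppose that the iterates of $g$ always reach $\cL$, where they stop. Put
\[
W=\max_{\tau}\sum_{i\ge0}2^i\sum_{\sigma:\,g^i(\sigma)=\tau}\frac{\pi(\sigma)}{\pi(\tau)}.
\]
\begin{itemize}
\item[(1)] We have $\trel=O(Wp^4\log p)$. If $\cL=\{\sigma^*,\sigma^\dagger\}$, then $\pi(\cL)(p-1)^2\le\trel\le10Wp^2$.
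\item[(2)] If $\pi(g(\sigma))\ge p^3\pi(\sigma)$ for all $\sigma\notin\cL$, then $W\le2$ and $\pi(\cL)\ge1-p^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
The relaxation time is the supremum of $\mathrm{Var}_\pi(f)/\cE(f)$ over nonconstant $f$, where
\[
\cE(f)=\frac1{2(p-1)^2}\sum_{\{\sigma,\tau\}}\min\{\pi(\sigma),\pi(\tau)\}\,(f(\sigma)-f(\tau))^2
\]
and the sum is over neighboring pairs. Shift $f$ to have mean zero on $\cL$. Let $e(\sigma)\in\cL$ be the endpoint of the path from $\sigma$. By the Cauchy--Schwarz inequality,
\[
(f(\sigma)-f(e(\sigma)))^2\le\sum_{i\ge0}2^{i+1}\bigl(f(g^i(\sigma))-f(g^{i+1}(\sigma))\bigr)^2 .
\]
Multiply by $\pi(\sigma)$ and sum over $\sigma$. The right side becomes at most
\[
2W\sum_{\tau\notin\cL}\pi(\tau)(f(\tau)-f(g(\tau)))^2\le4W(p-1)^2\cE(f).
\]
Also $\sum_\sigma\pi(\sigma)f(e(\sigma))^2\le W\sum_{\tau\in\cL}\pi(\tau)f(\tau)^2$. Therefore
\[
\mathrm{Var}_\pi(f)\le8W(p-1)^2\cE(f)+2W\sum_{\tau\in\cL}\pi(\tau)f(\tau)^2 .
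\]
If $\cL=\{\sigma^*,\sigma^\dagger\}$, the last sum is at most $(p-1)^2\cE(f)$, which gives the upper bound. Taking $f$ to be the indicator of $\sigma^*$ gives the lower bound.

For general $\cL$, consider the chain that picks a uniform adjacent pair and swaps it with probability $1/2$ if the result lies in $\cL$. For every partial order, this chain mixes in $O(p^3\log p)$ steps, as shown by \citet{Wilson}, building on \citet{BD}. Its relaxation time obeys the same bound. The R2R chain makes each of these swaps with $1/(p-1)$ times the probability, so the last sum is $O(p^4\log p)\cE(f)$.

For (2), each ordering has at most $p^2/2$ preimages under $g$. Thus $W\le\sum_{i\ge0}p^{-i}\le2$ and $1-\pi(\cL)\le\sum_{i\ge1}(2p)^{-i}\le p^{-1}$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $S$, $T$ and $\{j\}$ be disjoint, with $|S|+|T|\le n/2$.
\begin{itemize}
\item[(1)] If $\mathsf X_j$ and $\mathsf X_T$ are independent given $\mathsf X_S$, then
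\[
\bbP\bigl(\nu\log\{\homega_j(S)/\homega_j(S\cup T)\}>x\bigr)\le2^{|T|}e^{-x/8}.
\]
\item[(2)] For $i\in T$ and $0<x<1$, we have $\bbP(|\hrho_{ij|S}-\rho_{ij|S}|>x)\le Ce^{-cnx^2}$, with absolute constants $c,C>0$.
\end{itemize}
\end{lemma}
\begin{proof}
In (1), $\homega_j(S\cup T)/\homega_j(S)$ is a product of $|T|$ independent variables with laws $\mathrm{Beta}(b,1/2)$, each with $b\ge n/4$. Such a variable stochastically dominates $\mathrm{Beta}(b,1)$. The statistic is therefore dominated by a sum of $|T|$ independent exponential variables of mean $4$. Apply Markov's inequality to its exponential moment of order $1/8$.

In (2), $\hrho_{ij|S}$ has the law of the uncentered sample correlation of $n-|S|$ standard bivariate normal observations with correlation $\rho_{ij|S}$. Apply Bernstein's inequality to their three second moments.
\end{proof}

The next fact is standard, and we include a proof for completeness.

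\begin{lemma}\label{lem:tree}
A linear Gaussian model with nonzero edge weights whose skeleton is a tree is faithful.
\end{lemma}
\begin{proof}
Let the path from $i$ to $j$ be active given $S$. Condition on $\mathsf X_S$ and integrate out the other variables off the path. Each path node $v$ then contributes a factor
\[
\exp\{-\zeta_v(x_v-m_v)^2-\chi_vx_v^2+\text{linear terms}\},
\]
where $m_v$ is the weighted sum of its parents on the path. Here $\zeta_v>0$ and $\chi_v\ge0$. If $v$ is a collider with a descendant in $S$, then $\chi_v>0$, because the unique directed path to that descendant has nonzero weight.

Each collider is either fixed by the conditioning or can be integrated out. In both cases it leaves a nonzero multiple of $m_v^2$, which couples its two parents. The remaining path variables thus have a tridiagonal precision matrix with nonzero entries next to the diagonal. The corner entry of its inverse is, up to sign, the product of these entries divided by the determinant. Hence $\rho_{ij|S}\ne0$.
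\end{proof}

\subsection{Proofs in Section~\ref{sec:main}}

\subsubsection{Proof of Lemma~\ref{lem:sink}}\label{pf:sink}

If the predecessors of a node contain all its parents and none of its descendants, then its parents in the minimal I-map are its true parents. This is the local Markov property. In particular, $\Pa_s(G_\tau)=\Pi$, where $\Pi=\Pa_s(G)$.

\smallskip\noindent(1) The edges between $s$ and $\Pi$ lie in the skeleton of $G$, and hence in that of $G_\sigma$. The only other nodes whose predecessors change are the nodes $j$ that $s$ passes, for which $P_j^\tau=P_j^\sigma\setminus\{s\}$. Let $i\to j\in G_\tau$, and take a path from $i$ to $j$ in $G$ that is active given $P_j^\tau\setminus\{i\}$. Every node on an active path is an endpoint, a conditioning node, or an ancestor of one of these. The endpoints and conditioning nodes lie in $A\setminus\{s\}$, which contains no descendant of $s$. So the path avoids $s$, and it stays active when $s$ is added to the conditioning set. Thus $i\to j\in G_\sigma$.

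\smallskip\noindent(2) Under (W1), the path from $w$ through $u$ to $s$ is active given any set that omits $u$. As $u$ follows $w$ and $s$, these two nodes are adjacent in $G_\sigma$. They are not adjacent in $G_\tau$, because $w\in A\setminus\Pi$.

Under (W2), we have $w,s\in P_v^\sigma$, so $w\to v\in G_\sigma$. If $v$ has no descendant in $A\setminus\{s\}$, then $\Pa_v(G_\tau)=\Pa_v(G)$, and this edge disappears. Otherwise, take a shortest directed path from $v$ to a node $u\in A\setminus\{s,v\}$. It avoids $s$, since $s$ has no descendant in $A$, so its interior lies outside $A$. The path $u\leftarrow\cdots\leftarrow v\to s$ is then active given any subset of $A\setminus\{u,v,s\}$. Hence $u$ and $s$ are adjacent in $G_\sigma$. By (W2), $u\notin\Pi$, so this edge disappears.

\smallskip\noindent(3) By (1), the skeletons agree. So the neighbors of $s$ within $A$ are $\Pi$ in both graphs. The graphs differ only in the direction of edges between $s$ and nodes $u\in\Pi$ that follow $s$ in $\sigma$. We check that no unshielded triple containing such an edge is a v-structure in either graph.

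First let $s$ be the middle node, with ends $u$ and $u'$. If $u'\notin A$, both graphs contain $s\to u'$. If $u'\in A$, then $u\to s\leftarrow u'$ in $G$, and $s$ precedes the later of $u,u'$ in $\sigma$. So $u,u'$ are adjacent in $G_\sigma$, and the triple is shielded.

Next let $u$ be the middle node. It is not a collider in $G_\tau$, which contains $u\to s$. It can be one in $G_\sigma$ only if it has a parent $w\notin\Pi\cup\{s\}$ there. Suppose this occurs, take the earliest such $u$, and put $S=P_u^\sigma\setminus\{s,w\}$. The set $P_u^\sigma$ is ancestral in $G_\sigma$. In the subgraph that it induces, all neighbors of $s$ lie in $\Pi$. By the choice of $u$, so do all other parents of children of $s$. Hence $S$ d-separates $s$ and $w$ in $G_\sigma$, and therefore in $G$.

On the other hand, $w\to u\in G_\tau$, so $G$ has a path from $w$ to $u$ that is active given $S$. As in (1), it avoids $s$. Appending $u\to s$ gives an active path from $w$ to $s$, a contradiction. \qed

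\subsubsection{Proof of Theorem~\ref{thm:random}}\label{pf:random}

Let $g$ be the sorting step. A step has \emph{type} $(v,s)$ if it moves $s$ directly after $v$. We call it witnessed if it is witnessed in some source. Positive constants $c,c'$ depend only on $\bar q$.

\smallskip\noindent\textbf{Step 1: consequences of identification.}
Suppose that the ordering is identified, and let $s\ge3$. Swapping $s-1$ and $s$ in $\sigma^*$ gives an ordering outside $\cZ$. So some source contains $s-1\to s$ as a non-covered edge. In that source, either a parent of $s-1$ is not a parent of $s$, or some other parent of $s$ is not adjacent to $s-1$. These cases give (W1) and (W2), respectively. Thus every step of type $(s-1,s)$ is witnessed.

Also $(2,3,1,4,\dots,p)\notin\cZ$. This forces some $G^{(k)}[3]$ to be $2\leftarrow1\to3$ or $1\to3\leftarrow2$, since every other possibility is equivalent to a DAG consistent with $(2,3,1)$. So steps of type $(1,3)$ are witnessed as well. Every step that ends in $\{\sigma^*,\sigma^\dagger\}$ has one of these types.

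Identification therefore requires two edges within $[3]$ in one source, and it requires each edge $s-1\to s$, $s\ge3$, to occur somewhere. Hence
\begin{equation}\label{eq:necessary}
\bbP(\text{identified})\le\min\bigl\{3Kq^2,\ \exp(-(p-2)(1-q)^K)\bigr\}.
\end{equation}
This proves (3).

\smallskip\noindent\textbf{Step 2: many sources.}
For $u<s$, let $N_{us}$ count the sources containing $u\to s$. These counts are independent binomial variables. Call $(u,s)$ \emph{rare} if $N_{us}<Kq/2$. Call $w\in[s-1]\setminus\{u\}$ a \emph{partner} of $(u,s)$ if, in some source containing $u\to s$, it is adjacent to $u$ but not to $s$. If $(v,s)$ has a partner, every step of type $(v,s)$ satisfies (W1).

Given the sources containing $u\to s$, the $s-2$ candidates are partners independently, each with probability $1-\{1-q(1-q)\}^{N_{us}}$. Together with the Chernoff bound, this gives
\begin{equation}\label{eq:partner}
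\bbP((u,s)\text{ is rare})\le e^{-Kq/8},\qquad
\bbP((u,s)\text{ is not rare and has no partner})\le e^{-cKq^2(s-2)}.
\end{equation}
Under the conditions of (2), a union bound shows that with probability tending to one every pair with $s\ge3$ has a partner. All steps are then witnessed. Lemma~\ref{lem:sink} gives $\cZ=\{\sigma^*,\sigma^\dagger\}$, and Lemma~\ref{lem:gap} gives $\trel\le20p^2$. This proves (2).

\smallskip\noindent\textbf{Step 3: runs of unwitnessed steps are short.}
Put $\xi=(\log p)^{1/4}$ and $s_0=\lceil\xi^2\rceil$. By \eqref{eq:necessary}, in proving (1) we may assume
\begin{equation}\label{eq:range}
Kq^2\ge1/\xi,\qquad (1-q)^K\le\xi/p .
\end{equation}
The second inequality gives $Kq\ge(1-\bar q)\log(p/\xi)$, so a pair is rare with probability at most $p^{-c'}$. Put $R=\lceil3/c'\rceil$. By independence and a union bound, with probability tending to one there is no $v$ such that $(v,s)$ is rare for $R$ consecutive values of $s$. Since $\sum_{s>s_0}se^{-c(s-2)/\xi}\to0$, we may also assume by \eqref{eq:partner} that every non-rare pair with $s>s_0$ has a partner.

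Suppose that the ordering is identified. By Step~1, an unwitnessed step of type $(v,s)$ has $s\ge4$ and $v<s-1$. It leaves $v$ at position $s-1$, so the next step has type $(v,s-1)$. A run of consecutive unwitnessed steps thus has types $(v,s),(v,s-1),\dots$ with the same $v$. It contains fewer than $R$ steps that move a node larger than $s_0$, and at most $s_0$ other steps.

\smallskip\noindent\textbf{Step 4: an unwitnessed step moves its node a short distance.}
We claim that, with probability tending to one, this distance is always at most $\log^5p$. Only nodes $s>\log^5p$ need attention. If $Kq\ge24\log p$, then with probability tending to one no pair is rare, and all steps moving these nodes are witnessed.

Otherwise, \eqref{eq:range} gives $q\ge1/(24\xi\log p)$. Put $\ell=\lceil\log^2p\rceil$. Given $N_{us}\ge1$, the number of partners of $(u,s)$ dominates a binomial variable with mean $(s-2)q(1-q)\ge\log^3p$. So, with probability tending to one, every such pair has at least $\ell$ partners. Also, by \eqref{eq:range}, the probability that some $s$ has $\ell$ nodes $u<s$ with $N_{us}=0$ is at most $p\xi^\ell/\ell!\to0$.

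Outside these exceptional events, suppose that $s$ passes at least $\ell$ nodes. One of the last $\ell$ of them, say $u$, has $N_{us}\ge1$. At most $\ell-1$ nodes of $[s]$ follow $u$, so some partner of $(u,s)$ precedes $u$. The step then satisfies (W1), which proves the claim.

\smallskip\noindent\textbf{Step 5: counting paths.}
By Step~3, the endpoint of an unwitnessed step determines the node that was moved. The step is then determined by its distance. Count the runs of unwitnessed steps that end at a given ordering, including the empty run, with weight $2^i$ for length $i$. By Steps~3 and~4, the total is at most
\[
W_0=(s_0+R+1)\,2^{s_0+R}\,s_0^{s_0}\,(\log p)^{5R}=p^{o(1)}.
\]
Every path of $g$ splits into such runs, separated by witnessed steps. Traced backwards, a witnessed step has at most $p^2/2$ choices, weight $2$, and probability ratio at most $p^{-3}$. An unwitnessed step has probability ratio at most one. Hence
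\[
W\le W_0\sum_{j\ge0}(W_0/p)^j=p^{o(1)}.
\]
The step into $\cZ$ is always witnessed, so $1-\pi(\cZ)\le W/p$. Lemma~\ref{lem:gap}(1) now gives both bounds in $\trel=p^{2+o(1)}$. \qed

\subsubsection{Proofs of Theorem~\ref{thm:poset} and Corollary~\ref{cor:poset}}\label{pf:poset}

The non-free pairs form a partial order, because $v\prec s\prec y$ makes $(v,y)$ non-free. Let $\cL$ be its set of linear extensions. If $\sigma\in\cL$, any edge $v\to s$ of $G^{(k)}$ that disagrees with $\sigma$ joins a free pair. Then $v$ has no parent and $s$ has only the parent $v$, so the edge is covered. Free pairs are disjoint, so these edges stay covered as we reverse them one by one. Thus $\cL\subseteq\cZ$.

For $\sigma\notin\cL$, choose $s$ to be $\prec$-maximal among the nodes that have at least two ancestors in the union graph and precede one of them. Let $v$ be the last ancestor of $s$ in $\sigma$. By maximality, every $y\succ s$ follows all its ancestors, including $v$. Moving $s$ directly after $v$ is therefore a sink move for every source. It is witnessed, because the pair $(v,s)$ is witnessed and every other $w\prec s$ precedes $v$.

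Let $g(\sigma)$ be the result of this move. By Lemma~\ref{lem:sink}, $D(g(\sigma))<D(\sigma)$. So $\cZ=\cL$, and the iterates of $g$ reach $\cL$. Lemma~\ref{lem:gap} proves the theorem.

For the corollary, let $v\prec s$ be non-free. If some other $w\prec s$ is comparable with $v$, then with probability at least $\epsilon^3$ a given source contains $v\to s$ and the edge between $v$ and $w$, but not $w\to s$. Otherwise, take any other $w\prec s$. With probability at least $\epsilon^2$ the source contains $v\to s\leftarrow w$, and (W2) holds because no node lies between $v$ and $s$.

Hence, outside an event of probability at most $p^2e^{-K\epsilon^3}\le p^{-1}$, every non-free pair is witnessed and every free pair occurs as an edge. The union graph then induces the given partial order. \qed

\subsection{Proofs in Section~\ref{sec:gauss}}

\subsubsection{Proof of Proposition~\ref{prop:regular}}\label{pf:regular}

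\begin{lemma}\label{lem:score}
Let all minimal I-maps of $G$ have in-degree at most $m$. Suppose that $\nu h(\hrho_{ij|S})\le\eta$ whenever $|S|\le2m$ and $S$ d-separates $i$ and $j$, and that $\lambda\ge16m^2\eta>0$.
\begin{itemize}
\item[(1)] A sink move with $r=|G_\sigma|-|G_\tau|$ satisfies $\lambda r/2\le\phi(G_\tau)-\phi(G_\sigma)\le3\lambda r/2$.
\item[(2)] Suppose also that $G$ has at most $\min\{m,d\}+1$ nodes, that the distribution is faithful, and that $\nu h(\hrho_{ij|S})>\lambda$ whenever $\rho_{ij|S}\ne0$. Then $\widehat G_\sigma=G_\sigma$ for all $\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) If $r=0$, the scores agree by Lemma~\ref{lem:sink}(3). Let $r\ge1$, and perform the move by adjacent swaps. Just before $s$ is swapped with $u$, the parents of $u$ are $\Pa_u(G_\sigma)$. If these do not include $s$, the current minimal I-map is consistent with the new ordering and does not change. Otherwise, either $u\in\Pa_s(G)$, or the edge between $s$ and $u$ is one of the $r$ deleted edges. So at most $m+r$ swaps change the graph.

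For such a swap, let $P$ be the set of nodes before both $s$ and $u$. Let $M\subseteq P$ consist of their parents in $P$ before the swap, so that $|M|\le2m-1$. The set $M$ d-separates $\{s,u\}$ from $P\setminus M$. Hence their parents in $P$ after the swap also lie in $M$.

In either order, enlarge the parent set of the first node to $M$, and that of the second to $M$ together with the first node. This takes at most $4m$ additions. Each adds a variable that is d-separated from the node by the current set. The likelihood part of $\phi$ therefore rises by an amount in $[0,4m\eta]$. By \eqref{eq:add}, the enlarged value is the same for both orders, so the swap changes the likelihood part by at most $4m\eta$. Consequently,
\[
|\phi(G_\tau)-\phi(G_\sigma)-\lambda r|\le4m\eta(m+r)\le8m^2\eta r\le\lambda r/2 .
\]

(2) Let $S$ maximize $\phi_j$ over subsets of $P_j^\sigma$. No addition improves $S$, so $\rho_{ij|S}=0$ for all $i\in P_j^\sigma\setminus S$. By Gaussianity, $\mathsf X_j$ is independent of these variables jointly, given $\mathsf X_S$. Faithfulness gives $S\supseteq\Pa_j(G_\sigma)$. Any further member of $S$ could be removed with a gain of at least $\lambda-\eta>0$, so $S=\Pa_j(G_\sigma)$.
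\end{proof}

To prove the proposition, put $m=d$ and $\eta=8\log(2Kp^{2d+3})$. There are at most $Kp^{2d+2}$ choices of $(k,i,j,S)$ with $|S|\le2d$. By Lemma~\ref{lem:tail}(1), the hypothesis of Lemma~\ref{lem:score} holds in all sources with probability at least $1-p^{-1}$.

Suppose also that $\widehat G_\sigma^{(k)}=G_\sigma^{(k)}$ for all $k,\sigma$. Then $\pi$ is constant on $\cZ$, because $\phi$ is constant on equivalence classes. Lemmas~\ref{lem:sink} and~\ref{lem:score}(1) give regularity, since $\lambda/2\ge3\log p$. Summing the upper bound in Lemma~\ref{lem:score}(1) over the sorting steps gives
\[
0\le\log\{\pi(\sigma^*)/\pi(\sigma)\}\le3\lambda D(\sigma)/2\le K\lambda p^2 .
\]
As $\pi(\sigma^*)\ge1/p!$, this proves (1). In (2), $\nu h(\hrho_{ij|S})\to\infty$ in probability whenever $\rho_{ij|S}\ne0$, so Lemma~\ref{lem:score}(2) supplies the premise of (1). \qed

\subsubsection{Proof of Theorem~\ref{thm:sparse}}\label{pf:sparse}

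Consider a sorting step $\sigma\mapsto\tau$ that moves $s$ past a nonempty set $U\subseteq[s-1]$. Only the predecessors of nodes in $[s]$ change, and these predecessors lie in $[s]$. The variables in $[s]$ follow the model with graph $G[s]$.

Let $H$ be the connected component of $s$ in $G[s]$. Let $V(u,s)$ indicate that $H$ is exactly a v-structure $u\to s\leftarrow w$ for some $w$. For a constant $c=c(a)>0$ and all $s\ge3$,
\begin{equation}\label{eq:EV}
\bbE V(u,s)\ge(s-2)q^2(1-q)^{3s}\ge csq^2 .
\end{equation}

Under each condition we will construct numbers $\mu\ge3\log p$ and $\Lambda=(\log p)^{O(1)}$, and variables $Y(u,s)\in[0,\Lambda]$ that depend only on $G[s]$, with three properties.
\begin{itemize}
\item[(a)] With probability tending to one, for every source and every sorting step,
\[
\phi(\widehat G_\tau)-\phi(\widehat G_\sigma)\ge\mu\sum_{u\in U}\{V(u,s)-Y(u,s)\}.
\]
\item[(b)] $\bbE Y(u,s)\le\bbE V(u,s)/8$.
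\item[(c)] $Y(u,s)=0$ unless $G[s]$ has at least three edges.
\end{itemize}
The bound in (a) is additive over pairs, so no union bound over orderings will be needed.

\smallskip\noindent\textbf{Step 1: averaging over sources.}
Assume (a)--(c). Let $V_{us}$ and $Y_{us}$ be the sums over the $K$ sources. Put $z=Kq^2\to\infty$ and $m_{us}=\bbE V_{us}\ge czs$. Chernoff bounds give
\[
\bbP(V_{us}\le m_{us}/2)\le e^{-czs/8},\qquad
\bbP(Y_{us}\ge m_{us}/4)\le e^{-czs/(24\Lambda)}.
\]
The first bound sums to $o(1)$ over all pairs with $s\ge3$. The second sums to $o(1)$ over pairs with $s>s_1$, where $s_1=\lfloor\Lambda\log^2p/z\rfloor$. The probability that some source has three edges within $[s_1]$ is at most $Kq^3s_1^6\le q(\Lambda\log^2p)^6\to0$. By (c), we may therefore assume $Y_{us}=0$ for $s\le s_1$.

So, with probability tending to one, $V_{us}-Y_{us}\ge m_{us}/4\ge1$ for all pairs with $s\ge3$. By (a), every sorting step multiplies $\pi$ by at least $p^3$. Lemma~\ref{lem:gap} gives the first two conclusions of the theorem. We will also see that $\phi(\widehat G_\sigma)$ varies over $\sigma$ by at most $\lambda p(\log p)^{O(1)}$ in each source. The third conclusion then follows from \eqref{eq:mix}.

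\smallskip\noindent\textbf{Step 2: the construction under (S1).}
The skeleton of $G[s]$ is an Erd\H{o}s--R\'enyi graph. Put $x=sq\le a$ and $\theta=ae^{1-a}<1$, and let $|H|$ denote the number of nodes of $H$. If $|H|\ge m$, then the first $m-1$ nodes explored from $s$ reveal at least $m-1$ new nodes. The Chernoff bound gives
\begin{equation}\label{eq:size}
\bbP(|H|\ge m)\le(xe^{1-x})^{m-1}\le e^2x^2\theta^{m-3}\qquad(m\ge3).
\end{equation}
Choose $C_1$ so that, with probability tending to one, every component of every source has at most $d$ nodes. For a constant $L\ge3$, define
\[
Y(u,s)=4|H|^2\,\mathbf 1\{u\in H,\ |H|\le d,\ H\text{ is not a tree with at most $L$ nodes}\}.
\]
Property (c) holds, and we may take $\Lambda=4d^2$. The probability that $H$ has at most $L$ nodes and contains a cycle is $O_L(\sum_{m=3}^Ls^{m-1}q^m)=O_L(x^2q)$. By symmetry in $u$ and \eqref{eq:size},
\[
\bbE Y(u,s)\le\frac{4x^2}{s-1}\Bigl(e^2\sum_{m>L}m^3\theta^{m-3}+O_L(q)\Bigr).
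\]
In view of \eqref{eq:EV}, a sufficiently large $L=L(a)$ gives (b) for large $p$.

We turn to (a). Apply Lemma~\ref{lem:tail}(1) to every source, every $j$, every $S$ within the component of $j$, and every nonempty $T$ with $|S|+|T|\le d$ that is independent of $j$ given $S$. For each value of $|T|$ there are at most $Kp2^dp^{|T|}$ choices. So there is $\eta=C\log p$, with $C\ge1$, such that with probability tending to one all of them satisfy
\begin{equation}\label{eq:null}
\nu\log\{\homega_j(S)/\homega_j(S\cup T)\}\le\eta|T| .
\end{equation}
Choose $C_2$ so that $\lambda\ge16L^2\eta$. By \eqref{eq:null}, deleting the members of a parent set in $[s]$ that lie outside the node's component in $G[s]$ raises the score. Hence the gain of the step depends only on the ordering induced on $H$. It is zero if $U\cap H=\emptyset$.

The complete DAG on $H$ is allowed, since $|H|\le d$. Its likelihood is maximal and does not depend on the ordering. Therefore the best score on $H$ varies by at most $\lambda|H|^2$ across orderings, and the gain is at least $-\lambda|H|^2$. Summing this bound over the components of $G$ shows that $\phi(\widehat G_\sigma)$ varies by at most $\lambda pd$.

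Now let $H$ be a tree with at most $L$ nodes. By Lemma~\ref{lem:tree} and compactness, its nonzero partial correlations have absolute value at least some $\delta=\delta(L,b_0,b_1)>0$. Over all sources and all $s$, such trees involve at most $KpL^22^L$ partial correlations. For large $C_3$, Lemma~\ref{lem:tail}(2) shows that all are estimated within $\delta/2$ with probability tending to one. The nonzero ones then satisfy $\nu h(\hrho)\ge n\delta^2/16>\lambda$.

Both parts of Lemma~\ref{lem:score} now apply to $H$ with $m=L$. The gain is thus nonnegative. If $V(u,s)=1$ for some $u\in U$, the step deletes an edge, and the gain is at least $\lambda/2$. At most two nodes $u$ have $V(u,s)=1$. This proves (a) with $\mu=\lambda/4$.

\smallskip\noindent\textbf{Step 3: the construction under (S2).}
With probability at least $1-Kpa^d/d!\to1$, every source has maximum degree at most $d$. By Lemma~\ref{lem:tail}(2) and $n\beta^8\ge\log^6p$, we may also assume that $|\hrho_{ij|S}-\rho_{ij|S}|\le\beta^4$ in all sources whenever $|S|\le d$.

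Put $\varepsilon=d\beta$, and note that $\varepsilon^5=o(\beta^4)$. We measure matrices, including rows and columns, by the larger of the maximum absolute row sum and the maximum absolute column sum. This norm is submultiplicative and does not increase on passing to a submatrix. The implied constants below are absolute.

Work in $G[s]$. We have $\|B\|\le\varepsilon$, and the covariance matrix is $\sum_{i,j\ge0}(B^\top)^iB^j$. Its diagonal entries are $1+O(\varepsilon^2)$. The correlation matrix is therefore
\begin{equation}\label{eq:corr}
R=I+E+F+O(\varepsilon^3),
\end{equation}
where $E=B+B^\top$ and $F$ is the off-diagonal part of $B^2+B^\top B+(B^\top)^2$. The entry $F_{ij}$ sums the weight products of the two-edge paths from $i$ to $j$ whose middle node is not a collider. With $Q_{ij}=R_{iS}R_{SS}^{-1}R_{Sj}=O(\varepsilon^2)$, we have
\begin{equation}\label{eq:partial}
\rho_{ij|S}=\frac{R_{ij}-Q_{ij}}{\sqrt{(1-Q_{ii})(1-Q_{jj})}}=E_{ij}+O(\varepsilon^2).
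\end{equation}
So $h(\hrho_{ij|S})$ lies in $[\beta^2/5,2\beta^2]$ for adjacent nodes, and it is $O(\varepsilon^4)=o(\beta^3)$ otherwise. By \eqref{eq:add} and $\lambda\asymp\nu\beta^3$, adding a parent raises the score if it is a neighbor in $G$ and lowers it if not. Hence $\widehat G_\sigma$ is the skeleton of $G$ oriented by $\sigma$, and forward--backward selection finds it.

Perform the step by adjacent swaps. Only a swap of $s$ with a parent $u$ changes $\widehat G$. Let $S$ and $T$ be the neighbors of $s$ and of $u$, respectively, that precede both. Then $S\subseteq\Pa_s(G)$, and by \eqref{eq:add} the swap gains
\begin{equation}\label{eq:swap}
\nu\{h(\hrho_{us|S})-h(\hrho_{us|T})\}.
\end{equation}
This has absolute value at most $2\nu\beta^2$, and it is zero if $S=T=\emptyset$.

Suppose that the edge $u\to s$ lies on no cycle of length at most four in the skeleton of $G[s]$. Put $r=R_{us}$, $a_S=\sum_{w\in S}E_{ws}^2$ and $a_T=\sum_{w\in T}E_{wu}^2$.

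For $w\in S$, the only path of length at most two from $u$ to $w$ has the collider $s$. So \eqref{eq:corr} gives $R_{uS}=O(\varepsilon^3)$. With conditioning set $S$, we get $Q_{us}=O(\varepsilon^4)$, $Q_{uu}=O(\varepsilon^6)$ and $Q_{ss}=a_S+O(\varepsilon^3)$.

For $w\in T$, the only path of length at most two from $s$ to $w$ has the non-collider $u$. So $R_{sT}=rR_{uT}+O(\varepsilon^3)$. With conditioning set $T$, we get $Q_{uu}=a_T+O(\varepsilon^3)$, $Q_{us}=rQ_{uu}+O(\varepsilon^4)$ and $Q_{ss}=O(\varepsilon^4)$.

Substituting into \eqref{eq:partial} yields
\[
\rho_{us|S}^2=r^2(1+a_S)+O(\varepsilon^5),\qquad
\rho_{us|T}^2=r^2(1-a_T)+O(\varepsilon^5).
\]
If $S\cup T\ne\emptyset$, the difference is at least $(1-o(1))\beta^4/16$. Sampling error changes it by $O(\beta^5)$, and $h$ has derivative at least one as a function of $\rho^2$. So \eqref{eq:swap} is then at least $\nu\beta^4/20$.

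In particular, every swap along an edge that lies on no short cycle has nonnegative gain. If $H$ is a v-structure at $s$ that meets $U$, then the last swap with a parent has $S\ne\emptyset$ and gains at least $\nu\beta^4/20$. This proves (a) with $\mu=\nu\beta^4/40\ge3\log p$ and
\[
Y(u,s)=80\beta^{-2}\,\mathbf 1\{u\to s\text{ lies on a cycle of length at most four in the skeleton of }G[s]\}.
\]
Property (c) holds, and we may take $\Lambda=80\beta^{-2}$. Property (b) follows from \eqref{eq:EV}, because
\[
\bbE Y(u,s)\le80\beta^{-2}(sq^3+s^2q^4)=o(sq^2).
\]
Finally, sorting an ordering reverses each of the at most $pd/2$ edges at most once. By \eqref{eq:swap}, $\phi(\widehat G_\sigma)$ varies by at most $2pd\nu\beta^2\le\lambda p(\log p)^{O(1)}$. \qed

\end{document}
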